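# Sharp mean square constants and limit laws for maximum quasi-likelihood estimators under adaptive designs with polynomial precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much error a single adaptive design can persistently force on the consistent root of the quasi-likelihood equations. The link is smooth, and the responses have a bounded moment of order $r>2$. The design is bounded in $\mathbb R^d$, $d\ge2$, and its smallest eigenvalue is at least $cn^\alpha$, with $0<\alpha<1$. On logarithmic average over $n$, the mean square error is then $O(n^{-\alpha})$, without the logarithmic factor of den Boer and Zwart (2014). Suppose also that the nominal variance of a given coefficient is uniformly asymptotic to a non-random multiple of $n^{-\alpha}$. Then, on the same average, its mean square error exceeds the nominal variance by at most the factor $(\sqrt\nu+\sqrt{\nu+1})^2$, where $\nu=(d-1)/\alpha$. In every such model we construct a design that attains this factor. More generally, a law is the limit of the standardized error under a design of this kind if and only if its Fisher information relative to the standard normal law is at most $4\nu$.

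*Keywords and phrases:* Quasi-likelihood, adaptive design, mean square error, lower bound, relative Fisher information.

## 1. Introduction

### 1.1. Motivation

Let the response at a design point $x\in\mathbb R^d$ satisfy

$$E[Y(x)]=h(x^T\beta^{(0)}),\qquad \operatorname{Var}(Y(x))=v(h(x^T\beta^{(0)})),\tag{1}$$

with $h,v$ known. Put $g=\dot h/(v\circ h)$. A maximum quasi-likelihood estimator (MQLE) of $\beta^{(0)}$ is a root of

$$l_n(\beta)=\sum_{i=1}^n g(x_i^T\beta)\,x_i\,(y_i-h(x_i^T\beta)).$$

Motivated by dynamic pricing, den Boer and Zwart (2014) study bounded adaptive designs for which

$$\lambda_{\min}\Big(\sum_{i=1}^n x_ix_i^T\Big)\ge cn^\alpha\quad\text{a.s. for all }n\ge n_0,\tag{2}$$

with non-random $c>0$ and $n_0$. For $\alpha>1/2$ they bound the mean square error by $O(n^{-\alpha}\log n)$, with a further term if the link is not canonical.

In a sequential decision problem one design is used at all sample sizes, and the resulting losses are added. It is therefore natural to ask how much error one design can sustain as $n$ grows. We show that the logarithm cannot be sustained. For designs with asymptotically non-random precision, we find the constant that takes its place and construct examples showing that it cannot be lowered.

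### 1.2. Literature

Earlier work falls into three groups.

1. *Upper bounds.* Lai and Wei (1982) obtain almost sure rates for least squares, which contain a logarithmic factor. Den Boer and Zwart (2014) give mean square versions for MQLEs, using the last-time approach of Chang (1999).

2. *Lower bounds.* Lai and Wei (1982) make least squares inconsistent with a design whose smallest eigenvalue grows logarithmically. Khamaru et al. (2021) and Lattimore (2023) show that a logarithmic price of adaptivity is unavoidable at a given horizon. Lin et al. (2023) study the role of the dimension. These results do not determine what a design subject to (2) can do at all sample sizes together.

3. *Limit laws.* Lai and Wei (1982) prove asymptotic normality when the whole design matrix is asymptotically non-random. Shen et al. (2026) work under a directional stability condition. In a one-parameter autoregression, Lai and Siegmund (1983) obtain normality by stopping at a prescribed precision. We know of no earlier description of all possible limit laws when nuisance parameters are present.

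Several of our tools are borrowed. Feeding running means of past errors back into the design is the mechanism of the Lai–Wei example. The expansion behind Lemma 1 follows Chang (1999) and den Boer and Zwart (2014). The functional $J$ below is, up to a constant, the Donsker and Varadhan (1975) rate function of the Ornstein–Uhlenbeck process. The special functions in Corollary 2 are familiar from square-root boundary problems (Breiman, 1967).

### 1.3. Assumptions and contributions

Throughout, $d\ge2$ and $0<\alpha<1$. The functions $h,v$ are $C^3$, with $\dot h>0$ and $v\circ h>0$. Design points lie in a closed ball $\mathcal X$ centered at the origin, and

$$\sup_{x\in\mathcal X}E|Y(x)|^r<\infty\quad\text{for some }r>2.$$

We may take $r\le3$. Each $x_i$ is $\mathcal F_{i-1}$-measurable, and given $\mathcal F_{i-1}$ the response $y_i$ has the law of $Y(x_i)$. Our moment bound is thus conditional, whereas that of den Boer and Zwart is unconditional. A design is *admissible* if it satisfies (2).

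Let $B_\rho$ be the closed ball of radius $\rho$ about $\beta^{(0)}$. We fix $0<\rho\le\rho_0$, where $\rho_0$ depends only on the model and is chosen in the proof of Lemma 1. Let $N_\rho$ be the last $n\ge n_0$ at which $l_n$ has no root in $B_\rho$, or $n_0$ if there is no such $n$. For $n>N_\rho$ let $\hat\beta_n$ be any measurable choice of root in $B_\rho$. As in den Boer and Zwart (2014), the error studied is

$$\hat\delta_n=(\hat\beta_n-\beta^{(0)})\mathbf 1_{n>N_\rho}.$$

Fix a unit vector $u$, put $\omega(x)=(g\dot h)(x^T\beta^{(0)})$, and define

$$H_n=\sum_{i=1}^n\omega(x_i)x_ix_i^T,\qquad \mu_n=\frac1{u^TH_n^{-1}u},\qquad T_n=\sqrt{\mu_n}\,u^T\hat\delta_n.$$

Thus $1/\mu_n$ is the nominal variance of $u^T\hat\beta_n$, and we call $\mu_n$ the precision. An admissible design is *regular* if there are non-random $\kappa>0$ and $\epsilon_n\to0$ such that

$$|\mu_n/(\kappa n^\alpha)-1|\le\epsilon_n\quad\text{a.s.}$$

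Let $\mathcal N$ be the standard normal law. If a probability law has the form $\pi=\psi^2\mathcal N$, with $\psi\ge0$ locally absolutely continuous, put $J(\pi)=\int(\psi')^2d\mathcal N$. Otherwise put $J(\pi)=\infty$. Then $4J(\pi)$ is the Fisher information of $\pi$ relative to $\mathcal N$. Finally, set

$$\nu=\frac{d-1}{\alpha},\qquad K=\big(\sqrt\nu+\sqrt{\nu+1}\big)^2.$$

For every model as above and every $u$, we prove the following.

1. Every admissible design satisfies $\sum_{n\le N}n^{\alpha-1}E\|\hat\delta_n\|^2=O(\log N)$ (Theorem 2).
2. The maximum of $\liminf_nE[T_n^2]$ over regular designs equals $K$ (Corollary 1).
3. A law $\pi$ is the weak limit of $T_n$ under some regular design if and only if $J(\pi)\le\nu$ (Theorems 3 and 4).

### 1.4. Applications

In pricing problems the loss due to estimation is often bounded by a multiple of $\Lambda_N=\sum_{n\le N}E\|\hat\delta_n\|^2$. Theorem 2 and an interchange of sums give $\sum_{n\le N}n^{\alpha-2}\Lambda_n=O(\log N)$. Hence $\Lambda_N\le AN^{1-\alpha}$ outside a set of horizons of upper logarithmic density $O(1/A)$. For $d=2$ and $\alpha=1/2$, the usual values in single-product pricing, the constant for regular designs is $K=5+2\sqrt6\approx9.9$.

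The results also bear on confidence intervals. By Corollary 2, the coverage of the nominal 95% Wald interval can tend to zero under a regular design when $\nu\ge4$. This cannot happen when $\nu\le3$.

### 1.5. Organization of the paper

Section 2 treats admissible designs. Section 3 treats regular designs and states the lower bounds. Proofs are in Section 4, and auxiliary results are in the appendix.

**Notation.** We write $k=d-1$ and $\|y\|_n=\|H_n^{1/2}y\|$. The law of $X$ is $\mathcal L(X)$, and $\Rightarrow$ denotes weak convergence. For measures, $\|\cdot\|$ is the total variation norm. The bounded Lipschitz distance $d_{BL}$ is at most the total variation distance. Positive non-random constants $c,C$ may change from line to line.

## 2. Results for admissible designs

Put $e_i=y_i-h(x_i^T\beta^{(0)})$ and

$$\tilde x_i=\sqrt{\omega(x_i)}\,x_i,\qquad \varepsilon_i=\frac{e_i}{\sqrt{v(h(x_i^T\beta^{(0)}))}},\qquad A_n=\sum_{i=1}^n\tilde x_i\varepsilon_i.$$

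Conditionally on the past, $\varepsilon_i$ has mean zero, variance one and a bounded $r$-th moment. The first lemma reduces the problem to least squares.

**Lemma 1.** *For every admissible design, $N_\rho<\infty$ a.s., and for some $c>0$,*

$$E\sup_{m\ge n}\|\hat\delta_m-H_m^{-1}A_m\|_m^2=O(n^{-c}).$$

The natural time scale is the logarithm of the precision. For $s\ge0$ define

$$\tau(s)=\min\{n\ge n_0:\mu_{n+1}>e^s\}.$$

This is a stopping time, because $\mu_n$ is predictable.

**Theorem 1.** *For every admissible design,*

$$\limsup_{S\to\infty}\frac1S\int_0^SE[T_{\tau(s)}^2]\,ds\le K.$$

*Every weak limit point $\pi$ of $S^{-1}\int_0^S\mathcal L(T_{\tau(s)})\,ds$, as $S\to\infty$, satisfies $J(\pi)\le\nu$.*

**Theorem 2.** *For every admissible design,*

$$\sum_{n=n_0}^N n^{\alpha-1}E\|\hat\delta_n\|^2=O(\log N).$$

**Remark 1.** For each $\epsilon>0$, the sample sizes at which $E\|\hat\delta_n\|^2\ge\epsilon n^{-\alpha}\log n$ therefore have logarithmic density zero.

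## 3. Results for regular designs

Under regularity, Theorem 1 carries over to fixed sample sizes.

**Theorem 3.** *For every regular design,*

$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n=n_0}^N\frac{E[T_n^2]}n\le K.$$

*Every weak limit point $\pi$ of $(\log N)^{-1}\sum_{n=n_0}^Nn^{-1}\mathcal L(T_n)$ satisfies $J(\pi)\le\nu$. In particular, $T_n\Rightarrow\pi$ implies $J(\pi)\le\nu$.*

Our main result is the converse.

**Theorem 4.** *Fix a model satisfying the assumptions of Section 1.3 and a unit vector $u$. For every probability law $\pi$ with $J(\pi)\le\nu$ there is a regular design under which $T_n\Rightarrow\pi$ and $T_{\tau(s)}\Rightarrow\pi$.*

**Corollary 1.** *The normal law with mean $a$ and variance $b>0$ is the limit of $T_n$ under some regular design if and only if $a^2+(b-1)^2/b\le4\nu$. Moreover,*

$$\max_{\text{regular designs}}\ \liminf_{n\to\infty}E[T_n^2]=K,$$

*and the constant $K$ in Theorems 1 and 3 is attained.*

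Let $\mathrm{He}_\nu$ be the Hermite function, that is, the solution of $f''-xf'+\nu f=0$ with $f(x)\sim x^\nu$ as $x\to\infty$. Let $q_\nu$ be its largest zero. For example, $q_2=1$, $q_3=\sqrt3$ and $q_4=(3+\sqrt6)^{1/2}\approx2.33$.

**Corollary 2.** *Let $q>0$. A regular design with $P(|T_n|\le q)\to0$ exists if and only if $q\le q_\nu$.*

**Remark 2.** The idea is as follows. In the time $s=\log\mu_n$, the statistic behaves like an Ornstein–Uhlenbeck process with an added drift $\theta$ chosen by the design. This drift has to be paid for with estimation errors of the $d-1$ nuisance coefficients. They supply a total of $(d-1)\log n$ towards $\int\theta^2ds$, which is at most $\nu$ per unit of $s$. The drift $\theta=\psi'/\psi$ maintains the law $\psi^2\mathcal N$ and costs $J(\psi^2\mathcal N)$ per unit.

**Remark 3.** The lower bounds concern the MQLE, not arbitrary estimators. As in the Lai–Wei example, the design is a function of past responses tailored to $\beta^{(0)}$. It also uses the point $x=0$, but only to make the precision regular. Without those points the design is still admissible and $T_{\tau(s)}\Rightarrow\pi$. For the slope in a homoscedastic linear model with $d=2$, it then has the pricing form $x_i=c\,(1,p_i)^T$.

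## 4. Proofs

**Proof of Lemma 1.** Put

$$B_n=\sum_{i\le n}\dot g(x_i^T\beta^{(0)})e_ix_ix_i^T,\qquad D_n=\sum_{i\le n}\big(|e_i|-E[|e_i|\mid\mathcal F_{i-1}]\big)x_ix_i^T,$$

and $W_n=\|H_n^{-1/2}A_n\|+\|H_n^{-1/2}B_n\|+\|H_n^{-1/2}D_n\|$. The function $\omega$ is bounded above and away from zero on $\mathcal X$. Lemma 2 of the appendix, applied with regressors $\tilde x_i$ to $A_n$ and to each column of $B_n$ and $D_n$, gives

$$E\max_{n_0\le n\le N}W_n^r\le C(\log N)^{r/2}.\tag{3}$$

Define

$$R_n(y)=\sum_{i\le n}(1+|e_i|)(x_i^Ty)^2\le C\|y\|_n^2+W_n\|y\|_n\|y\|.$$

For $\|\delta\|\le1$, Taylor's formula gives

$$l_n(\beta^{(0)}+\delta)=A_n-H_n\delta+B_n\delta+\sum_{i\le n}x_i\,O\big((1+|e_i|)(x_i^T\delta)^2\big).$$

By Cauchy–Schwarz, for every $y$,

$$\big|y^T(l_n(\beta^{(0)}+\delta)-A_n+H_n\delta)\big|\le\|\delta\|\Big(W_n\|y\|_n+C\sqrt{R_n(y)R_n(\delta)}\Big).\tag{4}$$

Take $y=\delta$. If $\rho_0$ is small enough, then for $\|\delta\|\le\rho_0$,

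$$\delta^Tl_n(\beta^{(0)}+\delta)\le2W_n\|\delta\|_n-\tfrac12\|\delta\|_n^2.$$

Write $\eta_n=n^{-\alpha/2}W_n$. Every root $\beta^{(0)}+\delta$ in $B_\rho$ thus has $\|\delta\|_n\le4W_n$ and $\|\delta\|\le C\eta_n$.

If $\eta_n$ is below a small constant, then $\delta^Tl_n(\beta^{(0)}+\delta)\le0$ whenever $\|\delta\|=\rho$. This forces a root in $B_\rho$ (den Boer and Zwart, 2014, Corollary 1). Markov's inequality and (3), applied on dyadic blocks, give $P(N_\rho\ge n)=O(n^{-c})$.

If $\eta_n\le1$, then $R_n(y)\le C\|y\|_n^2$, and (4) gives $\|\delta-H_n^{-1}A_n\|_n\le C\eta_nW_n$ at a root in $B_\rho$. For any value of $\eta_n$ this norm is at most $5W_n$. Therefore

$$\|\hat\delta_n-H_n^{-1}A_n\|_n^2\le Cn^{-\alpha(r-2)/2}W_n^r+W_n^2\mathbf 1_{n\le N_\rho}.$$

Take maxima over dyadic blocks, apply (3) and Hölder's inequality, and sum over the blocks. □

**A recursion.** Rotate so that $u$ is the last coordinate vector, and write $\tilde x_i=(w_i,p_i)\in\mathbb R^k\times\mathbb R$. Put

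$$G_n=\sum_{i\le n}w_iw_i^T,\qquad a_n=G_n^{-1}\sum_{i\le n}w_i\varepsilon_i,\qquad b_n=G_n^{-1}\sum_{i\le n}w_ip_i.$$

Define the predictable quantities

$$\gamma_i=(1+w_i^TG_{i-1}^{-1}w_i)^{-1/2},\qquad m_i=-\gamma_iw_i^Ta_{i-1},\qquad z_i=\gamma_i(p_i-w_i^Tb_{i-1}).\tag{5}$$

Block inversion gives $\mu_n=\sum_{i\le n}p_i^2-b_n^TG_nb_n$ and $u^TH_n^{-1}A_n=Z_n/\mu_n$, where $Z_n=\sum_{i\le n}p_i\varepsilon_i-b_n^TG_na_n$. A new observation increases a residual sum of squares by the square of its recursive residual (Brown, Durbin and Evans, 1975). This identity and its polarization read

$$\mu_i=\mu_{i-1}+z_i^2,\qquad Z_i=Z_{i-1}+z_i(m_i+\gamma_i\varepsilon_i).\tag{6}$$

Let $X_i=Z_i/\sqrt{\mu_i}$, $s_i=\log\mu_i$, $\Delta_i=s_i-s_{i-1}$ and $\zeta_i=z_i/\sqrt{\mu_i}$. Then $\zeta_i^2=1-e^{-\Delta_i}$, and

$$X_i=e^{-\Delta_i/2}X_{i-1}+\zeta_im_i+\zeta_i\gamma_i\varepsilon_i.\tag{7}$$

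We have $e^{\Delta_i}\gamma_i^{-2}=\det H_i/\det H_{i-1}=1+\tilde x_i^TH_{i-1}^{-1}\tilde x_i$ and $cn^\alpha\le\mu_n\le Cn$. Hence

$$\Delta_i+(1-\gamma_i^2)\le Ci^{-\alpha},\qquad ce^s\le\tau(s)\le Ce^{s/\alpha}.\tag{8}$$

Sums involving these quantities start at $n_0+1$. Lemma 2 and (8) give

$$E\sum_{i\le\tau(S)}m_i^2\le\nu S+C.\tag{9}$$

Put $X(s)=X_{\tau(s)}$. Then $X(s)=X_{i-1}$ on $[s_{i-1},s_i)$. Also $X(s_n)=X_n$, since $X_i$ does not change when $\mu_i$ does not. Finally $|T_n-X_n|\le\|\hat\delta_n-H_n^{-1}A_n\|_n$. By Lemma 1, both $T_n-X_n$ and $T_{\tau(s)}-X(s)$ therefore tend to zero in $L^2$.

**Proof of Theorem 1.** By (7),

$$E[X_i^2\mid\mathcal F_{i-1}]-X_{i-1}^2\le-\zeta_i^2X_{i-1}^2+2|\zeta_iX_{i-1}m_i|+\zeta_i^2m_i^2+\Delta_i.$$

Lemma 2, (8) and partial summation show that $E\sum_i\zeta_i^2m_i^2<\infty$. Let $V(S)=E\sum_{i\le\tau(S)}\zeta_i^2X_{i-1}^2$. Sum up to the bounded stopping time $\tau(S)$, and use Cauchy–Schwarz and (9), to get

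$$V(S)\le2\sqrt{V(S)(\nu S+C)}+S+C.$$

Hence $\limsup V(S)/S\le K$.

Since $\tau(\log(CN))\ge N$ and $\Delta_i\le(1+Ci^{-\alpha})\zeta_i^2$, it follows that $E\sum_{i\le N}(m_i^2+\Delta_i(1+X_{i-1}^2))=O(\log N)$. Thus, for every $c>0$,

$$E\sum_i i^{-c}\big(m_i^2+\Delta_i(1+X_{i-1}^2)\big)<\infty.\tag{10}$$

In particular $\int_0^SE[X(s)^2]ds\le V(S+C)+C$, which proves the first assertion.

Now let $\varphi\in C_c^\infty(\mathbb R)$ and let $f$ be a primitive of $\varphi$, so that $f$ is bounded. Expand $f(X_i)$ to second order in $\zeta_i\gamma_i\varepsilon_i$, with remainder $O(|\zeta_i\varepsilon_i|^r)$. Then expand in the predictable part of the increment (7). By (8),

$$E[f(X_i)\mid\mathcal F_{i-1}]-f(X_{i-1})=\tfrac12\Delta_i\big(\varphi'(X_{i-1})-X_{i-1}\varphi(X_{i-1})\big)+\zeta_im_i\varphi(X_{i-1})+r_i,$$

where $|r_i|\le Ci^{-c}(m_i^2+\Delta_i(1+X_{i-1}^2))$. Sum up to $\tau(S)$ and use (9), (10) and $\zeta_i^2\le\Delta_i$. This yields

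$$\Big|E\int_0^S(\varphi'-x\varphi)(X(s))\,ds\Big|\le2\sqrt{\nu S+C}\,\Big(E\int_0^S\varphi(X(s))^2ds+C\Big)^{1/2}+C.$$

After division by $S$, every limit point $\pi$ satisfies

$$\Big|\int(\varphi'-x\varphi)\,d\pi\Big|\le2\sqrt\nu\,\|\varphi\|_{L^2(\pi)}\qquad(\varphi\in C_c^\infty).\tag{11}$$

Lemma 3(i) gives $J(\pi)\le\nu$. □

**Proof of Theorem 2.** For $0<\epsilon\le1$ let $\operatorname{osc}_\epsilon(s)$ be the oscillation of $X(\cdot)$ on $[s-\epsilon,s+\epsilon]$. Take $s$ large and put $l=\tau(s-\epsilon)$. For $l\le n\le\tau(s+\epsilon)$, (8) gives $\mu_n\le e^{3\epsilon}\mu_l$, and so $\sum_{l<i\le n}z_i^2\le C\epsilon\mu_l$. By (6),

$$|X_n-X_l|\le C\epsilon|X_l|+\mu_l^{-1/2}\Big|\sum_{l<i\le n}z_i(m_i+\gamma_i\varepsilon_i)\Big|.$$

The inequalities of Cauchy–Schwarz and Doob give

$$E[\operatorname{osc}_\epsilon(s)^2]\le C\epsilon\,E\Big[1+X(s-\epsilon)^2+\sum_{i:\,|s_i-s|\le1}m_i^2\Big].$$

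Integrating, and using (9) and the preceding proof, we obtain

$$\limsup_{S\to\infty}\frac1S\int_1^SE[\operatorname{osc}_\epsilon(s)^2]\,ds\le C\epsilon.\tag{12}$$

Let $\bar X_j=\sup_{j\le s\le j+1}|X(s)|$. For every $s\in[j,j+1]$ we have $\bar X_j\le|X(s)|+\operatorname{osc}_1(s)$. Hence $\sum_{j\le S}E\bar X_j^2=O(S)$. For large $n$,

$$(u^TH_n^{-1}A_n)^2=e^{-s_n}X(s_n)^2\le\sum_{j:\,e^{j+1}\ge cn^\alpha}e^{-j}\bar X_j^2.$$

Consequently

$$\sum_{n\le N}n^{\alpha-1}E(u^TH_n^{-1}A_n)^2\le C+C\sum_j\min(1,N^\alpha e^{-j})\,E\bar X_j^2=O(\log N).$$

Sum over $u$ in an orthonormal basis. Lemma 1 gives $E\|\hat\delta_n-H_n^{-1}A_n\|^2=O(n^{-\alpha-c})$, which completes the proof. □

**Proof of Theorem 3.** Put $\bar s_n=\log(\kappa n^\alpha)$, and let $n(s)=n$ for $\bar s_n\le s<\bar s_{n+1}$. Given $\epsilon$, regularity implies $|s_{n(s)}-s|\le\epsilon$ for all large $s$. Then $|X_{n(s)}-X(s)|\le\operatorname{osc}_\epsilon(s)$. By (12), the Cesàro averages of $E|T_{n(s)}-T_{\tau(s)}|^2$ tend to zero. Since $\bar s_{n+1}-\bar s_n\sim\alpha/n$, both assertions follow from Theorem 1. □

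**Proof of Theorem 4.** By Lemma 3(ii) there are $\theta_j\in C_c^\infty$ such that the invariant laws $\pi_j$ of the diffusions

$$d\Xi_t=\big(\theta_j(\Xi_t)-\tfrac12\Xi_t\big)dt+d\mathsf W_t\tag{13}$$

satisfy $\|\pi_j-\pi\|\to0$ and $\int\theta_j^2d\pi_j<\nu$. Here $\mathsf W$ is a standard Brownian motion.

A *schedule* is a sequence with $\sigma_1=0$ and $\sigma_{j+1}\ge2\sigma_j+1$. Given a schedule, put $\theta(s,\cdot)=\theta_j$ for $\sigma_j\le s<\sigma_{j+1}$. We first construct standardized vectors $(w_i,p_i)$, called *steps*, and apply the notation (5)–(7) to them. Part 5 selects the schedule, and Part 6 turns the steps into a regular design.

*Part 1: the steps.* Put $\bar\alpha=(1+\alpha)/2$ and $F(i)=i^\alpha\log i$. Choose $i_0\ge3$ so that for all $i\ge i_0$,

$$F(i)\le i^{\bar\alpha},\qquad F(i+1)-F(i)\le1,\qquad(2i)^{\bar\alpha}\le i-k.$$

Let $w_i$ cycle through the standard basis of $\mathbb R^k$. Set $p_i=0$ and $\mu_i=0$ for $i\le k$. For $i>k$ we choose $z_i$ predictably and set $p_i=w_i^Tb_{i-1}+z_i/\gamma_i$.

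Take $z_i=1$ for $k<i\le i_0$. For $i>i_0$, put $\chi_i=m_i\sqrt{\mu_{i-1}}$ and use the first applicable rule.

- **Refill.** If no refill is in progress and $\mu_{i-1}<F(i)$, a refill begins. During a refill $z_i=1$. The refill ends with the first step $l$ at which $\mu_l\ge l^{\bar\alpha}$.
- **Pause.** If $\mu_{i-1}\ge i^{\bar\alpha}$, take $z_i=0$.
- **Steer.** Put $\vartheta_i=\theta(s_{i-1},X_{i-1})$. Take $z_i=\chi_i/\vartheta_i$ if $|\chi_i|<|\vartheta_i|$, and $z_i=1$ otherwise.

Set $\vartheta_i=0$ at refill and pause steps. In all cases $|z_i|\le1$ and

$$|z_i\chi_i-\vartheta_iz_i^2|\le2|\chi_i|z_i^2.\tag{14}$$

A refill that begins at step $i$ ends by step $2i$. Induction gives

$$F(i)\le\mu_i\le i^{\bar\alpha}+i_0\qquad(i\ge i_0).\tag{15}$$

The matrix $G_i$ is diagonal with entries within one of $i/k$, and $b_i-b_{i-1}=G_i^{-1}w_iz_i/\gamma_i$. By Cauchy–Schwarz and (15),

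$$\sum_{2^l<i\le2^{l+1}}\|b_i-b_{i-1}\|\le C2^{-l(1-\bar\alpha)/2}.$$

So $b_i$ and $p_i$ are bounded by a non-random constant. For $y=(y',y_d)\in\mathbb R^k\times\mathbb R$ and $i\ge i_0$ it follows that

$$\sum_{l\le i}(w_l^Ty'+p_ly_d)^2=(y'+b_iy_d)^TG_i(y'+b_iy_d)+\mu_iy_d^2\ge c\mu_i\|y\|^2.\tag{16}$$

In particular (8) holds for the steps, with $n_0=i_0$. No constant so far depends on the schedule.

*Part 2: two estimates.* Burkholder's inequality gives $E\max_{n\le N}\|\sum_{i\le n}w_i\varepsilon_i\|^r\le CN^{r/2}$. Apply this on dyadic blocks, and use $|m_i|\le\|a_{i-1}\|$, (15) and $\sum_{i\le N}\Delta_i\le\log N$. We obtain

$$E\sup_{l\ge i}\chi_l^2\le Ci^{\bar\alpha-1},\qquad E\sum_i\chi_i^2\Delta_i\le C.\tag{17}$$

The same inequality shows that $Q_n=a_n^TG_na_n$ satisfies $E\max_{n\le N}Q_n^{r/2}\le C\log N$.

Now use identity (21) of the appendix, in which $1-\gamma_i^2=k/i+O(i^{-2})$. The martingale $\sum(1-\gamma_i^2)(\varepsilon_i^2-1)$ is bounded in $L^{r/2}$, since $\sum i^{-r/2}<\infty$. By Doob's inequality, the maximum of $|\sum\gamma_im_i\varepsilon_i|$ up to time $N$ is $O_P(\sqrt{\log N})$. Therefore, uniformly over schedules,

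$$\max_{i_0\le n\le N}\Big|\sum_{i_0<i\le n}m_i^2-k\log n\Big|=o_P(\log N).\tag{18}$$

*Part 3: diffusion approximation.* In Parts 3 and 4 we fix $j$ and consider only times below $\sigma_{j+1}$. Constants $C_j$ may depend on $\theta_1,\dots,\theta_j$. All estimates are uniform over schedules.

By (14),

$$|z_im_i|\le C(|\vartheta_i|+|\chi_i|)(\sqrt{\mu_i}-\sqrt{\mu_{i-1}}).$$

Together with (6), (17) and Doob's inequality, this gives

$$E\sup_{s-1\le t\le s}X(t)^2\le C_j.\tag{19}$$

Call an interval *clean* if it contains no $s_i$ belonging to a refill step. Fix $U$ and consider a window $(t,t+U]$ with $t\to\infty$. Put

$$M(y)=\sum_{\tau(t)<i\le\tau(t+y)}\zeta_i\gamma_i\varepsilon_i\qquad(0\le y\le U).$$

By (8), the conditional variances sum to $y+o(1)$ and the conditional $r$-th moments sum to $o(1)$. These bounds are non-random, so they persist after conditioning on $\mathcal F_{\tau(t)}$. By Lemma 4(i), $M$ converges to a Brownian motion and is asymptotically independent of $X(t)$.

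Let $\widetilde X$ solve

$$\widetilde X(y)=X(t)+\int_0^y\Big(\theta(t+y',\widetilde X(y'))-\tfrac12\widetilde X(y')\Big)dy'+M(y).$$

Dividing (14) by $\sqrt{\mu_i\mu_{i-1}}$ gives

$$\zeta_im_i=2\sinh(\Delta_i/2)\big(\vartheta_i+O(|\chi_i|)\big).$$

Insert this in (7), and use (8), (17) and (19). On the event that the window is clean, $X(t+\cdot)$ satisfies the equation for $\widetilde X$ up to a uniform $o_P(1)$ error. The drift is Lipschitz in the state, so Gronwall's inequality yields

$$\mathbf 1_{\text{clean}}\sup_{y\le U}|X(t+y)-\widetilde X(y)|\to0\quad\text{in probability}.\tag{20}$$

Take any sequence of schedules and windows with $t\to\infty$. Along a subsequence, the law of $X(t)$ converges, and so does each $\sigma_l-t$, $l\le j$, in $[-\infty,\infty]$. By continuous mapping, $\widetilde X$ then converges in law to a continuous process. This process follows (13), with the drifts $\theta_l$ switched at the limiting times. Its second moments are bounded by some $C_j$ independent of $U$, by (19) and the boundedness of the $\theta_l$.

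*Part 4: refills are rare.* We claim that $(s/2,s]$ is clean with probability tending to one as $s\to\infty$.

Let $\nu_*=\max_{l\le j}\int\theta_l^2d\pi_l<\nu$, and fix $\epsilon>0$. By Lemma 4(ii) we can choose $U$ so that

$$E\Big(\int_0^U\theta_l(\Xi_t)^2dt-\nu_*U\Big)_+\le\epsilon U$$

for each $l\le j$, whenever $\Xi$ follows (13) with $\theta_l$ and $E\Xi_0^2\le C_j$.

Cut the time axis into consecutive windows of length $U$. Let $\Gamma$ be the sum, over the clean windows $I\subset(0,s]$, of

$$\Big(\int_I\theta(t,X(t))^2dt-\nu_*U\Big)_+.$$

The summands are bounded, and at most $j$ windows contain a switch. Part 3 therefore gives $E\Gamma\le\epsilon s+o(s)$.

Suppose that $(s/2,s]$ is not clean, and let a refill responsible for this begin at step $i_2+1$. Then $e^{s/2}\le2i_2+2$ and $i_2\le e^{s/\alpha}$. Let $i_1\le i_2$ be the last step that is not a steering step. It is a pause, the end of a refill, or $i_0$. In each case

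$$i_1^{\bar\alpha}\le\mu_{i_1}\le\mu_{i_2}<F(i_2+1).$$

With $\ell=\log(i_2/i_1)$, this implies

$$s_{i_2}-s_{i_1}\le\alpha\ell+o(s),\qquad \ell\ge\tfrac12(1-\alpha/\bar\alpha)s-o(s).$$

At a steering step, $m_i^2\le(\vartheta_i^2+\chi_i^2)(e^{\Delta_i}-1)$. Also $\sum_i\Delta_i^2\le C$, by (8). The interval $(s_{i_1},s_{i_2}]$ is clean, so (17) and (18) give

$$k\ell-o_P(s)\le\sum_{i_1<i\le i_2}m_i^2\le\int_{s_{i_1}}^{s_{i_2}}\theta(t,X(t))^2dt+O_P(1)\le\alpha\nu_*\ell+\Gamma+o_P(s).$$

Since $k=\alpha\nu>\alpha\nu_*$, this forces $\Gamma\ge c_js-o_P(s)$, with $c_j>0$ independent of $\epsilon$. By Markov's inequality, this event has probability at most $2\epsilon/c_j+o(1)$. Letting $\epsilon\downarrow0$ proves the claim.

*Part 5: choice of the schedule.* Fix $j\ge2$ and let $\sigma_j\to\infty$. We claim that, uniformly in $s\in[\sigma_j,\sigma_{j+1})$ and in the rest of the schedule,

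$$d_{BL}\big(\mathcal L(X(s-1)),\pi_j\big)\le\|\pi_j-\pi_{j-1}\|+o(1),\qquad E\min\{1,\operatorname{osc}_{1/\sqrt s}(s-1)\}=o(1).$$

Apply Part 3 to the window $(s-1-2U,s]$. By Part 4 it is clean with probability tending to one. The second assertion follows from (20) and the continuity of the limiting paths.

For the first assertion, note that a limiting process uses $\theta_{j-1}$ until some time $y_0\in[0,2U+1]$ and $\theta_j$ afterwards. We need its law at time $2U$.

- If $y_0\le U$, this law is within $C_je^{-c_jU}$ of $\pi_j$, by Lemma 4(ii).
- If $y_0>U$, the law at time $\min(y_0,2U)$ is within $C_je^{-c_jU}$ of $\pi_{j-1}$. Running the diffusion with $\theta_j$ cannot increase its total variation distance from $\pi_j$.

Letting $U\to\infty$ proves the claim.

Now choose the $\sigma_j$ successively, so large that both $o(1)$ terms are at most $1/j$. For this schedule, as $s\to\infty$, we have $X(s)\Rightarrow\pi$ and $\operatorname{osc}_{1/\sqrt s}(s-1)\to0$ in probability.

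*Part 6: the design.* The function $\omega$ is continuous and bounded away from zero on $\mathcal X$. So every sufficiently short vector $y$ equals $\sqrt{\omega(x)}\,x$ for some $x\in\mathcal X$ on the ray through $y$; take the shortest such $x$. Since the steps are bounded, for small $\kappa>0$ every vector $\sqrt\kappa\,(w_i,p_i)$ is realized in this way. The scaling multiplies the precision by $\kappa$ and leaves $X_i$ unchanged.

Carry out step $i$ at time

$$t_i=i+\lfloor\mu_{i-1}^{1/\alpha}\rfloor,$$

and use $x_n=0$ at all other times. Here $\mu_i$ still denotes the unscaled precision after $i$ steps. The $t_i$ are strictly increasing, and $t_i$ is known after step $i-1$. The standardized errors at these times therefore have the conditional moments used above. The other observations do not affect $l_n$ or $H_n$.

For $t_i\le n<t_{i+1}$ and $i>i_0$, (15) gives

$$\mu_{i-1}^{1/\alpha}\le n\le i+\mu_i^{1/\alpha}\le\mu_i^{1/\alpha}\big(1+(\log i)^{-1/\alpha}\big).$$

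Hence $|s_i-\alpha\log n|\le C/\log n$. Together with (16), this shows that the design is admissible and regular.

Its linearized statistic at time $n$ is $X(s_i)$. By Part 5 this equals $X(\alpha\log n)+o_P(1)$ and converges in law to $\pi$. At the design's stopping time $\tau(s)$, for large $s$, the linearized statistic is $X(s-\log\kappa)$, which has the same limit. Lemma 1 completes the proof. □

**Proof of Corollary 1.** For the normal law with mean $a$ and variance $b$, we have $2\psi'/\psi=a+(1-1/b)(x-a)$. Hence $4J=a^2+(b-1)^2/b$, and the first assertion follows from Theorems 3 and 4.

Since $(K-1)^2/K=4\nu$, Theorem 4 provides a regular design under which $T_n$ and $T_{\tau(s)}$ tend to the centered normal law with variance $K$. By Fatou's lemma their second moments have lower limit at least $K$. Theorems 1 and 3 give the reverse inequalities. □

**Proof of Corollary 2.** Let $\psi$ be the normalized multiple of $\mathrm{He}_\nu\mathbf 1_{(q_\nu,\infty)}$. Integration by parts gives $J(\psi^2\mathcal N)=\nu$. Theorem 4 then yields the required design for every $q\le q_\nu$.

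Conversely, suppose that $q>q_\nu$ and $P(|T_n|\le q)\to0$. By Theorem 3 the logarithmic averages of $\mathcal L(T_n)$ are tight. They have a limit point $\pi=\psi^2\mathcal N$ with $J(\pi)\le\nu$ and $\psi=0$ on $[-q,q]$.

On $[q,\infty)$ the function $\theta=\mathrm{He}_\nu'/\mathrm{He}_\nu$ is bounded, because $\mathrm{He}_\nu'=\nu\,\mathrm{He}_{\nu-1}$. It satisfies $\theta'+\theta^2-x\theta=-\nu$. Integration by parts gives

$$\int_q^\infty(\psi'-\theta\psi)^2d\mathcal N=\int_q^\infty\big((\psi')^2-\nu\psi^2\big)d\mathcal N.$$

The same identity holds for $\psi(-x)$. The two right sides add up to $J(\pi)-\nu\le0$, so both left sides vanish. As $\psi(\pm q)=0$, this forces $\psi\equiv0$, a contradiction. □

## Appendix: Auxiliary results

Lemma 2 is a moment version of the recursion of Lai and Wei (1982); compare Proposition 2 of den Boer and Zwart (2014). Lemma 3 collects elementary facts about $J$. Lemma 4 states the two standard limit theorems used in the construction.

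**Lemma 2.** *Let $k\ge1$, and let $w_i\in\mathbb R^k$ be predictable and uniformly bounded, with $\lambda_{\min}(G_{n_0})\ge c$. Let $\varepsilon_i$ be martingale differences with conditional variances at most one and uniformly bounded conditional $r$-th moments, $2<r\le3$. Use the notation (5), and put $Q_n=a_n^TG_na_n$. Then*

$$Q_n+\sum_{n_0<i\le n}m_i^2=Q_{n_0}+\sum_{n_0<i\le n}(1-\gamma_i^2)\varepsilon_i^2-2\sum_{n_0<i\le n}\gamma_im_i\varepsilon_i,\tag{21}$$

*and for $N>n_0$,*

$$E\sum_{n_0<i\le N}m_i^2\le k\log N+C,\qquad E\max_{n_0\le n\le N}Q_n^{r/2}\le C(\log N)^{r/2}.$$

*Proof.* At time $n$, the residual sum of squares $\sum_{i\le n}\varepsilon_i^2-Q_n$ increases by $(m_n+\gamma_n\varepsilon_n)^2$. This is (21). Since $\gamma_i^2=\det G_{i-1}/\det G_i$,

$$\sum_{n_0<i\le N}(1-\gamma_i^2)\le\log\frac{\det G_N}{\det G_{n_0}}\le k\log N+C.$$

Taking expectations in (21) gives the first bound. By Jensen's inequality,

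$$E\Big(\sum(1-\gamma_i^2)\varepsilon_i^2\Big)^{r/2}\le(C\log N)^{r/2-1}E\sum(1-\gamma_i^2)|\varepsilon_i|^r\le C(\log N)^{r/2}.$$

By Doob's inequality and the first bound, the maximum of the last sum in (21) has $L^2$ norm $O(\sqrt{\log N})$. The second bound follows. □

**Lemma 3.** *Let $\pi$ be a probability law on $\mathbb R$.*

*(i) If (11) holds, then $J(\pi)\le\nu$.*

*(ii) If $J(\pi)\le\nu$, there are $\theta_j\in C_c^\infty$ such that the invariant laws $\pi_j$ of (13) satisfy $\|\pi_j-\pi\|\to0$ and $\int\theta_j^2d\pi_j<\nu$.*

*Proof.* (i) By the Riesz representation theorem there is a $\theta$ with $\int\theta^2d\pi\le\nu$ such that

$$\int(\varphi'-x\varphi)\,d\pi=-2\int\theta\varphi\,d\pi\qquad(\varphi\in C_c^\infty).$$

So the distributional derivative of $\pi$ is the locally finite measure $(2\theta-x)\pi$. It follows that $\pi$ has a density, and then that this density is locally absolutely continuous. The function $f=d\pi/d\mathcal N$ satisfies $f'=2\theta f$. As $\epsilon\downarrow0$, the derivatives of $\sqrt{f+\epsilon}$ converge in $L^2(\mathcal N)$ to $\theta\sqrt f$. Hence $\psi=\sqrt f$ is locally absolutely continuous, and $J(\pi)=\int\theta^2d\pi\le\nu$.

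(ii) Write $\pi=\psi^2\mathcal N$. Cutting off and mollifying gives nonnegative $\psi_l\in C_c^\infty$ with $\psi_l\to\psi$ and $\psi_l'\to\psi'$ in $L^2(\mathcal N)$. For $\epsilon>0$, the function $\theta=\psi_l'/(\psi_l+\epsilon)$ lies in $C_c^\infty$. The corresponding invariant law is proportional to $(\psi_l+\epsilon)^2\mathcal N$. As $l\to\infty$, the mean of $\theta^2$ under this law tends to

$$\frac{J(\pi)}{\int(\psi+\epsilon)^2d\mathcal N}<\nu.$$

Take $\epsilon=1/j$ and $l=l(j)$ sufficiently large. □

**Lemma 4.** *(i) (Helland, 1982.) Sum the rows of a martingale difference array up to stopping times that are nondecreasing and right-continuous in a parameter $y$. Suppose that, for each $y$, the conditional variances sum to $y+o_P(1)$ and the conditional absolute $r$-th moments, $r>2$, sum to $o_P(1)$. Then the partial sum processes converge in law to standard Brownian motion.*

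*(ii) Let $\theta\in C_c^\infty$. The diffusion $d\Xi_t=(\theta(\Xi_t)-\Xi_t/2)dt+d\mathsf W_t$ has an invariant law $\pi_\theta$ with density proportional to $\exp(2\int_0^x\theta-x^2/2)$, and*

$$\|\mathcal L(\Xi_t)-\pi_\theta\|\le C(1+E\Xi_0^2)e^{-ct}.$$

*For bounded $f$, the averages $U^{-1}\int_0^Uf(\Xi_t)dt$ converge in $L^2$ to $\int f\,d\pi_\theta$, uniformly over initial laws with a given bound on the second moment.*

The exponential bound in (ii) is Theorem 6.1 of Meyn and Tweedie (1993), with Lyapunov function $1+x^2$. The last assertion follows from it by the Markov property.

## References

Breiman, L., First exit times from a square root boundary. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 2(2): 9–16, 1967.

Brown, R. L., Durbin, J., and Evans, J. M., Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society, Series B*, 37(2): 149–192, 1975.

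Chang, Y. I., Strong consistency of maximum quasi-likelihood estimate in generalized linear models via a last time. *Statistics & Probability Letters*, 45(3): 237–246, 1999.

den Boer, A. V. and Zwart, B., Mean square convergence rates for maximum quasi-likelihood estimators. *Stochastic Systems*, 4(2): 375–403, 2014.

Donsker, M. D. and Varadhan, S. R. S., Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28: 1–47, 1975.

Helland, I. S., Central limit theorems for martingales with discrete or continuous time. *Scandinavian Journal of Statistics*, 9(2): 79–94, 1982.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J., Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

Lai, T. L. and Siegmund, D., Fixed accuracy estimation of an autoregressive parameter. *The Annals of Statistics*, 11(2): 478–485, 1983.

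Lai, T. L. and Wei, C. Z., Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10(1): 154–166, 1982.

Lattimore, T., A lower bound for linear and kernel regression with adaptive covariates. *Proceedings of the 36th Conference on Learning Theory*, PMLR 195: 2095–2113, 2023.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H., Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532, 2023.

Meyn, S. P. and Tweedie, R. L., Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Advances in Applied Probability*, 25(3): 518–548, 1993.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., and Bibaut, A., Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478, 2026.
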